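\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\nnz}{\mathbf{nnz}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
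\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vD}{\boldsymbol{\Delta}}

\title{Computing All $\ell_p$ Sensitivities via Amortized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_p$ sensitivity of a row of a matrix is the largest share of an $\ell_p$ regression objective that the row can account for. For $p=2$, all sensitivities of a tall matrix can be approximated in about the time it takes to read the matrix. For $p\neq2$, each sensitivity is the value of its own regression problem, and known methods take polynomially many iterations on each one.

We show that such problems are much cheaper together than apart. Fix $\delta>0$. For every $p\in[1,\infty]$, any $k\ge m$ instances of $\ell_p$ regression with a common $m$-row design matrix can each be solved to relative error $\varepsilon$ at an amortized cost of $\mathrm{poly}(\varepsilon^{-1}\log k)$ weighted least-squares solves and about $m^{1+\delta}$ other operations. The solves share their weights, so the total time per instance falls to about $m^{1+\delta}$ once $k$ is a large polynomial in $m$. As a consequence, for $1\le p\le2$ we approximate all $\ell_p$ sensitivities of an $n\times d$ matrix to relative error $\varepsilon$ in time $\Ot(nd^{1+\delta}+\mathrm{poly}(d))$. This is almost optimal for tall dense matrices; the previous bound for $p=1$ was about $nd^{\omega}$. For $p>2$, the cost per row is $\Ot(d^{p/2+\delta})$.
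\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to handle a data matrix $\mA\in\R^{n\times d}$ with far more rows than columns is to score the rows by importance and keep a weighted sample. \emph{Sensitivities} \cite{LS10,FL11} are a general choice of score: the sensitivity of a data point is the largest fraction of the total loss that it can contribute. The individual scores identify influential points. Their sum controls the sample size, which can be far below the worst case \cite{WY23a}.

For least squares, sensitivities are leverage scores, and all of them can be approximated in time $\Ot(\nnz(\mA)+d^\omega)$ \cite{CLM15}. Padmanabhan, Woodruff and Zhang \cite{PWZ23} asked what is possible for other $\ell_p$ norms. For $p=1$, they obtain a constant-factor estimate for every row in time about $nd^{\omega}$, which is one linear program per row. Their faster algorithms pay an additive error, or a factor $\sqrt d$ for the maximum sensitivity. They identified multi-response regression, meaning regression with one design matrix and many right-hand sides, as the obstacle to doing better.

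Least squares handles many responses well because its solution is a linear function of the response. For $p\ne2$ this fails. Iterative methods reduce an instance with $m$ rows to a sequence of weighted least-squares problems, of length about $m^{1/3}$ when $p\in\{1,\infty\}$ \cite{EV19,AKPS24}. The weights depend on the response, so different instances do not even share a factorization. We show that both costs can be amortized away.

\subsection{Our contributions}\label{sec:contrib}

\begin{definition}[$\ell_p$ sensitivities \cite{LS10}]
Let $\mA\in\R^{n\times d}$ have full column rank and let $1\le p<\infty$. The $\ell_p$ sensitivity of $\va\in\R^d$ with respect to $\mA$ is
\[
\sigma_p^{\mA}(\va)=\max_{\vx\neq\mathbf0}\frac{|\va^\top\vx|^p}{\|\mA\vx\|_p^p}.
\]
The sensitivities of $\mA$ are those of its own rows $\va_1,\dots,\va_n$.
\end{definition}

Throughout, $\delta\in(0,1]$ is an arbitrary constant, and $C$ is a constant depending on $\delta$. The notation $\Ot$ hides factors polynomial in $1/\varepsilon$ and in the logarithm of the input size, of degree depending on $\delta$. We write $\omega\in(2,3]$ for any constant such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$.

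\paragraph{(1) Multi-response regression.}
Our main result says that, in amortized terms, approximate $\ell_p$ regression costs about as much as weighted least squares.

\begin{theorem}[Amortized regression; informal version of Theorem~\ref{thm:reg}]\label{thm:reg-inf}
Let $p\in[1,\infty]$, $\mB\in\R^{m\times d}$ and $\vb_1,\dots,\vb_k\in\R^m$, where $k\ge m\ge d$. A randomized algorithm finds $\vx_1,\dots,\vx_k$ with
\[
\|\mB\vx_j-\vb_j\|_p\le(1+\varepsilon)\min_{\vx}\|\mB\vx-\vb_j\|_p\qquad\text{for every }j.
\]
Its expected cost per response is $\Ot(1)$ weighted least-squares solves in $\mB$ and $\Ot(m^{1+\delta})$ other operations. It can be implemented in total expected time $\Ot(km^{1+\delta}+m^C)$.
\end{theorem}

Nothing is assumed about the responses or about the conditioning of $\mB$. The bound on the number of solves does not use fast matrix multiplication.

\paragraph{(2) All sensitivities.}
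After a subspace embedding, the $n$ sensitivities become $n$ regression problems over one subspace.

\begin{theorem}[Estimating all sensitivities; informal version of Theorem~\ref{thm:sens}]\label{thm:sens-inf}
Fix $p\in[1,2]$. With probability $0.99$, all $\ell_p$ sensitivities of $\mA\in\R^{n\times d}$ can be approximated within a factor $1\pm\varepsilon$ in time
\[
\Ot\bigl(\min\{\,nd^{1+\delta}+d^{C},\ \ nd^{\omega-1}+d^{\omega+1}\,\}\bigr).
\]
For fixed $p>2$, the same holds with the time multiplied by $d^{p/2-1}$.
\end{theorem}

For $p\le2$ and sufficiently tall matrices given as arrays, the first bound is optimal up to the factor $\Ot(d^\delta)$ (Remark~\ref{rem:opt}). In this regime, $\ell_p$ sensitivities are almost as cheap as leverage scores. The second bound already saves a factor $d$ over \cite{PWZ23} when $p=1$ and $n\ge d^2$.

\paragraph{(3) The maximum sensitivity.}
Theorem~\ref{thm:sens-inf} gives the maximum sensitivity within $1\pm\varepsilon$. For a matrix with $s$ nonzero entries per row on average, we also approximate the maximum $\ell_1$ sensitivity within $\Ot(\sqrt{d^{1+\delta}/s})$ in time $\Ot(\nnz(\mA)+d^C)$ (Theorem~\ref{thm:max}). This beats the factor $\sqrt d$ of \cite{PWZ23} whenever $s\ge d^{\Omega(1)}$.

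\paragraph{Limitations.}
Theorem~\ref{thm:sens-inf} does not exploit sparsity. For $p>2$, its cost per row is almost linear in the size $d^{p/2}$ of a subspace embedding, rather than in $d$. The dependence on $1/\varepsilon$ is polynomial. We count exact real arithmetic operations, including powers, and make no claim about practical efficiency.

\subsection{Related work}

Lewis weights can be computed with few leverage score computations \cite{CP15,FLPS22,Pad26}, but they determine the sensitivities only up to a factor $d^{|p/2-1|}$ \cite{CD21,Pad26}.

For a single regression problem with $p\ge2$, about $m^{(p-2)/(3p-2)}$ linear solves suffice \cite{AKPS24}, and $m$ can be replaced by $d$ \cite{JLS22}. These methods reach high accuracy, but their iteration bounds remain polynomial at constant accuracy. Multi-response problems have been solved column by column after sketching \cite{SWZ19}, and coresets reduce their number of rows \cite{WY24}. One can also run a first-order method on all responses in lockstep and use fast matrix multiplication. This makes each iteration cheaper but keeps a polynomial number of iterations per response. We know of no earlier method that amortizes the iterations themselves for general matrices.

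Several of our ingredients have precedents. Combining rows with random signs is the idea behind the first algorithm of \cite{PWZ23}. There the combination is used as an estimate, which causes the additive error; we use it to find a search direction. Subproblems that mix a weighted $\ell_2$ norm with an $\ell_p$ norm come from iterative refinement \cite{AKPS24}. Our basic step is a Newton step in a random subspace, as in \cite{GKLR19}, with the randomness placed across instances. Concentration of averaged Hessians is used in distributed optimization \cite{SSZ14}, and our recursion is in the spirit of recursive preconditioning \cite{ST14}. Lemma~\ref{lem:boost} adapts non-Euclidean descent and residual rerouting from \cite{She13,KLOS14}.

\section{Notation and preliminaries}\label{sec:prelim}

Vectors and matrices are in boldface. Powers, products, absolute values and inequalities of vectors are entrywise. For $\vw\in\R^m_{\ge0}$, let $Q_{\vw}(\vu)=\sum_iw_iu_i^2$. The conjugate exponent of $r$ is $r'=r/(r-1)$. The symbols $\zeta_j$ denote independent uniform signs.

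\paragraph{Weighted least squares.}
Let $\mB\in\R^{m\times d}$ have full column rank, and let $V$ be its column space $\col(\mB)$ or the orthogonal complement of that space. For $\vv\in\R^m_{>0}$, define
\[
\Pi_{\vv}\vh=\operatorname*{arg\,min}_{\vu\in V}\ \tfrac12Q_{\vv}(\vu)-\ip{\vh}{\vu}.
\]
Unless $\vh\perp V$, this vector maximizes $\ip{\vh}{\vu}/Q_{\vv}(\vu)^{1/2}$ over $V\setminus\{\mathbf 0\}$. The map $\Pi_{\mathbf1}$ is the orthogonal projection onto $V$. With $\mH=\mathrm{diag}(\vv)$, the matrix of $\Pi_{\vv}$ in the two cases is
\[
\mB(\mB^\top\mH\mB)^{-1}\mB^\top
\qquad\text{or}\qquad
\mH^{-1}-\mH^{-1}\mB(\mB^\top\mH^{-1}\mB)^{-1}\mB^\top\mH^{-1}.
\]
So applying $\Pi_{\vv}$ is one weighted least-squares solve in $\mB$. A \emph{call of width $t$} applies one map $\Pi_{\vv}$ to at most $t$ vectors.

Lotti and Romani \cite{LR83} showed that for every $\delta>0$ there is an integer $c\ge2$ such that a $d\times d$ matrix can be multiplied by a $d\times d^c$ matrix in time $O(d^{c+1+\delta})$. Cutting $\mB$ into square blocks gives the following.

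\begin{fact}\label{fact:call}
A call of width $t$ takes time $O\bigl(\min\{md^{\delta}(t+d^c),\ md^{\omega-2}(t+d)\}\bigr)$.
\end{fact}

\paragraph{Subspace embeddings and Lewis weights.}

\begin{fact}[\cite{CP15,WY23b}]\label{fact:embed}
Fix $p\in[1,\infty)$. In time $\Ot(\nnz(\mA)+d^\omega)$, one can sample and rescale $m=\Ot(d^{\max(1,p/2)})$ rows of $\mA$ to form a matrix $\mB$ such that, with probability $0.999$, $\|\mB\vx\|_p=(1\pm\varepsilon)\|\mA\vx\|_p$ for all $\vx$.
\end{fact}

The next fact is standard; we prove it in Appendix~\ref{app}.

\begin{fact}\label{fact:init}
Let $2\le r\le\log_2m$. For $D=m$, there is an explicit $\vv\in\R^m_{>0}$ with
\begin{equation}\label{eq:init}
Q_{\vv}(\vu)\le\|\vu\|_r^2\le D^{1-2/r}Q_{\vv}(\vu)\qquad\text{for all }\vu\in V.
\end{equation}
If $V=\col(\mB)$, such a $\vv$ with $D=2d$ can be computed in time $\Ot(md^{\omega-1})$.
\end{fact}

\paragraph{Inequalities for $\ell_r$ norms.}
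Let $2\le r<\infty$, and let $J(\vy)$ be the gradient of $\frac12\|\vy\|_r^2$. Then $\|J(\vy)\|_{r'}=\|\vy\|_r$ and $\ip{J(\vy)}{\vy}=\|\vy\|_r^2$. We use
\begin{align}
Q_{|\vy|^{r-2}}(\vu)&\le\|\vy\|_r^{r-2}\|\vu\|_r^2,\label{eq:holder}\\
\tfrac12\|\vy+\vu\|_r^2&\le\tfrac12\|\vy\|_r^2+\ip{J(\vy)}{\vu}+\tfrac{r-1}2\|\vu\|_r^2,\label{eq:smooth}\\
\E\bigl\|\textstyle\sum_j\zeta_j\vu_j\bigr\|_r^2&\le(r-1)\textstyle\sum_j\|\vu_j\|_r^2,\label{eq:type}\\
\|\vy+\vu\|_r^r&\le\|\vy\|_r^r+\ip{r|\vy|^{r-2}\vy}{\vu}+2r^2Q_{|\vy|^{r-2}}(\vu)+r^r\|\vu\|_r^r.\label{eq:refine}
\end{align}
Here \eqref{eq:holder} is H\"older's inequality, \eqref{eq:smooth} is the usual smoothness of $\ell_r$, and \eqref{eq:type} follows from \eqref{eq:smooth} by induction. Inequality \eqref{eq:refine} is \cite[Lemma 2.5]{AKPS24}.

\paragraph{Probabilistic tools.}

\begin{fact}\label{fact:kahane}
Let $Z=\|\sum_j\zeta_j\vg_j\|$ for fixed vectors $\vg_j$ and a seminorm $\|\cdot\|$. Then $\E Z^2\le2(\E Z)^2$ \cite{LO94}. Hence, by the Paley--Zygmund inequality, $\Pr[Z^2\ge\E Z^2/8]\ge1/8$.
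\end{fact}

\begin{fact}[Matrix Chernoff bound; a consequence of {\cite[Theorem 2.2]{Tro11}}]\label{fact:chernoff}
Let $\mM_1,\dots,\mM_N$ be positive semidefinite matrices of dimension at most $m$, with $\|\mM_j\|\le R$ and $\frac1N\sum_j\mM_j\preceq\mathbf I$. If $G$ is a uniformly random $b$-subset of $[N]$ and $t\ge6b$, then
$\Pr\bigl[\|\sum_{j\in G}\mM_j\|\ge t\bigr]\le m2^{-t/R}$.
\end{fact}

\section{Approximating many regression problems at once}\label{sec:reg}

\begin{theorem}\label{thm:reg}
Fix $\delta\in(0,1]$. Let $\mB\in\R^{m\times d}$ have full column rank, and let $W$ be $\col(\mB)$ or $\col(\mB)^\perp$. Given $p\in[1,\infty]$, $\varepsilon\in(0,1)$ and $\vc_1,\dots,\vc_k\in\R^m$, a randomized algorithm always returns vectors $\vy_j\in\vc_j+W$ with
\[
\|\vy_j\|_p\le(1+\varepsilon)\min_{\vy\in\vc_j+W}\|\vy\|_p\qquad\text{for every }j\in[k].
\]
In expectation it makes $\Ot(D)$ calls of width $\lceil k/D\rceil$ and $\Ot(D^\delta m(k+D))$ other operations, where $D=m$.

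Put $V=W$ if $p\ge2$, and $V=W^\perp$ otherwise. If $V=\col(\mB)$, the same holds with $D=2d$, after $\Ot(md^{\omega-1})$ preprocessing.
\end{theorem}

Theorem~\ref{thm:reg-inf} follows by taking $W=\col(\mB)$ and $\vc_j=-\vb_j$, after dropping dependent columns. One more solve recovers $\vx_j$ from $\vy_j$. By Fact~\ref{fact:call}, the calls take total time $\Ot(md^\delta(k+md^c))$.

\subsection{Proof sketch}

Consider $k=m$ instances of $\ell_\infty$ regression, each smoothed by a softmax and scaled to have optimum about one. The Hessian of a softmax is bounded by a diagonal matrix of trace about one. It is a reliable model only for steps $\vu$ with $\|\vu\|_\infty\lesssim1$. A penalty $\|\vu\|_2^2$ enforces this, but on a single instance it reduces the guaranteed progress of a Newton step to $1/m$.

Instead, draw random signs and move instance $j$ by $\zeta_j\vu$, using the same $\vu$ for all $j$. The penalty is now paid only once. Let $\vD_j$ lead from the $j$th iterate to its optimum, and consider $\vu=\frac1k\sum_j\zeta_j\vD_j$. To first order and in expectation, this step lowers the sum of the objectives by their average optimality gap. Its entries have size about $k^{-1/2}$, so the penalty and the sum of all $k$ Hessians each charge it only $O(1)$. Thus one solve makes constant progress on the sum of $k$ objectives, and about $k$ solves should suffice for all of them.

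Three difficulties remain.
\begin{enumerate}
\item Each step touches all $k$ instances. We therefore merge only $b\approx m^\delta$ instances at a time, and solve the merged instances recursively.
\item Each merged instance has its own weights. We form the groups at random, so that at the bottom of the recursion one common weight vector serves them all.
\item Progress on the sum only settles most instances. We use dual certificates to recognize the settled ones, and repeat on the rest.
\end{enumerate}

\subsection{A recursive solver for most instances}\label{sec:rec}

Fix $2\le r<\infty$ and the subspace $V$. The following class of problems is closed under merging.

\begin{definition}[Batch]\label{def:batch}
A \emph{batch} of size $N$ consists of common weights $\vv\in\R^m_{>0}$ and, for $j\in[N]$, weights $\vw_j\in\R^m_{\ge0}$ and an objective $\vh_j\in\R^m$, such that
\begin{equation}\label{eq:balance}
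\frac1N\sum_{j=1}^N\vw_j\le\vv.
\end{equation}
We write
\[
\|\vu\|_{(j)}=\max\bigl\{\|\vu\|_r,\ Q_{\vv+\vw_j}(\vu)^{1/2}\bigr\},\qquad
\opt_j=\max\{\ip{\vh_j}{\vu}:\vu\in V,\ \|\vu\|_{(j)}\le1\}.
\]
The batch is \emph{$\kappa$-conditioned} if $\|\vu\|_{(j)}^2\le\kappa Q_{\vv}(\vu)$ for all $j$ and all $\vu\in V$. Given feasible vectors $\vu_j$, the index $j$ is \emph{open} if $\opt_j>8\ip{\vh_j}{\vu_j}$.
\end{definition}

Condition \eqref{eq:balance} ensures that a good direction for one instance is cheap under the weights of a random other instance.

The solver has parameters $\eta\in(0,1/50]$ and positive integers $\ell,a,\Lambda$. We require
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\{8/\eta,\ \log_2(100mN)\},
\end{equation}
where $N$ is the size of the initial batch. Set
\begin{gather*}
b=4\Lambda a,\qquad \rho=b^{-1/r},\qquad \kappa_i=64\,a^{i(1-2/r)}\quad(0\le i\le\ell),\\
\gamma=\frac{\eta}{700\sqrt r},\qquad \tau=\frac{\gamma}{6r^2},\qquad
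K=\Bigl\lceil\frac{768\,r^2\log_2(2\kappa_\ell)}{\eta\gamma^2}\Bigr\rceil.
\end{gather*}
For each $j$, Algorithm~\ref{alg:solve} keeps a feasible vector $\vu_j$ of value $s_j$. It tries to double this value by moving a second vector $\vx_j\in V$ so as to decrease the convex function
\[
F_j(\vx)=\|\vx\|_r^r+Q_{\vv+\vw_j}(\vx)-\frac{\ip{\vh_j}{\vx}}{2s_j},
\]
where $s_j$ always has its current value.

\begin{algorithm}[t]
\caption{$\Solve_i$: approximating most instances of a batch}\label{alg:solve}
\begin{algorithmic}[1]
\Statex \textbf{Input:} a batch $(\vv,(\vw_j,\vh_j)_{j\in[N]})$ with $N$ divisible by $b^i$
\Statex \textbf{Output:} vectors $\vu_j\in V$ with $\|\vu_j\|_{(j)}\le1$
\State For all $j$, set $\vu_j\gets\Pi_{\vv}\vh_j/\|\Pi_{\vv}\vh_j\|_{(j)}$, \ $s_j\gets\ip{\vh_j}{\vu_j}$, \ $\vx_j\gets\mathbf0$\label{ln:init}
\State If $i=0$, \Return $(\vu_j)_j$
\For{$bK$ rounds}
\State For all $j$, set $\vg_j\gets\nabla F_j(\vx_j)$ and $\ve_j\gets\vw_j+|\vx_j|^{r-2}$; set $\bar\ve\gets\frac1N\sum_j\ve_j$
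\State Draw a uniformly random partition of $[N]$ into groups $G$ of size $b$, and signs $\zeta_j$
\State Form the \emph{merged batch}, indexed by the groups:
\[
\vv'=b\rho^2(\vv+\bar\ve),\qquad \vw'_G=\rho^2\sum_{j\in G}\ve_j,\qquad \vh'_G=\rho\sum_{j\in G}\zeta_j\vg_j
\]
\State Let $(\vu'_G)_G$ be the output of $\Solve_{i-1}$ on the merged batch
\For{each group $G$ and each $j\in G$}
\State Set $\vx_j^+\gets\vx_j-\tau\rho\zeta_j\vu'_G$; if $F_j(\vx_j^+)\le F_j(\vx_j)$, set $\vx_j\gets\vx_j^+$\label{ln:step}
\State Set $t\gets\ip{\vh_j}{\vx_j}/(2s_j)$; if $t\ge1$, set $\vu_j\gets\vx_j/t$, \ $s_j\gets2s_j$, \ $\vx_j\gets\mathbf0$\label{ln:restart}
\EndFor
\EndFor
\State \Return $(\vu_j)_j$
\end{algorithmic}
\end{algorithm}

If $\Pi_{\vv}\vh_j=\mathbf0$, then $\vh_j\perp V$, and in line~\ref{ln:init} we instead put $\vu_j=\mathbf0$ and $s_j=1$. Such a \emph{trivial} index is never open, and its variables never change.

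The average of the $\vw'_G$ is $b\rho^2\bar\ve\le\vv'$, so the merged batch satisfies \eqref{eq:balance}. We write $\|\cdot\|_{(G)}$ and $\opt_G$ for its norms and optima.

\begin{proposition}\label{prop:most}
Let $0\le i\le\ell$. On a $\kappa_i$-conditioned batch, the expected fraction of indices that $\Solve_i$ leaves open is at most $\eta$.
\end{proposition}

We need four lemmas. In the last three, we condition on the state at the start of a round.

\begin{lemma}[Invariants]\label{lem:inv}
On any batch, the following hold before and after each round, for every $j$:
\[
\|\vu_j\|_{(j)}\le1,\qquad \|\vx_j\|_{(j)}\le1,\qquad -1<F_j(\vx_j)\le0.
\]
Moreover, $s_j=\ip{\vh_j}{\vu_j}$ unless $j$ is trivial.
\end{lemma}
\begin{proof}
The claims hold initially, and line~\ref{ln:step} preserves $F_j(\vx_j)\le0$. So in line~\ref{ln:restart},
\[
0\le\|\vx_j\|_r^r+Q_{\vv+\vw_j}(\vx_j)\le t.
\]
If $t<1$, this gives $\|\vx_j\|_{(j)}\le1$ and $F_j(\vx_j)\ge-t>-1$. If $t\ge1$, it gives $\|\vx_j\|_{(j)}\le t$. Then $\vx_j/t$ is feasible with value $2s_j$, and $\vx_j$ is reset to zero.
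\end{proof}

By \eqref{eq:holder}, \eqref{eq:balance} and $\|\vx_j\|_r\le1$, every vector $\vu$ satisfies
\begin{equation}\label{eq:e}
Q_{\ve_j}(\vu)\le Q_{\vw_j}(\vu)+\|\vu\|_r^2,\qquad
Q_{\bar\ve}(\vu)\le Q_{\vv}(\vu)+\|\vu\|_r^2.
\end{equation}

\begin{lemma}[Merging improves the conditioning]\label{lem:cond}
If the batch is $\kappa_i$-conditioned, then the merged batch is $\kappa_{i-1}$-conditioned with probability at least $0.99$.
\end{lemma}
\begin{proof}
We have $\vv'\ge b^{1-2/r}\vv\ge a^{1-2/r}\vv$. Hence $\|\vu\|_r^2\le\kappa_iQ_{\vv}(\vu)\le\kappa_{i-1}Q_{\vv'}(\vu)$ on $V$.

It remains to bound the quadratic part of $\|\cdot\|_{(G)}$. Choose a basis of $V$ that is orthonormal for $Q_{\vv+\bar\ve}$, and let $\mM_j$ represent $Q_{\ve_j}$ in this basis. The average of the $\mM_j$ is at most $\mathbf I$, and \eqref{eq:e} gives $\|\mM_j\|\le2\kappa_i$. Apply Fact~\ref{fact:chernoff} with $t=\max\{6b,2\kappa_i\Lambda\}$, and take a union bound over the groups. Except with probability $Nm2^{-\Lambda}\le0.01$, all $G$ and all $\vu\in V$ satisfy
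\[
Q_{\vw'_G}(\vu)\le\rho^2t\,Q_{\vv+\bar\ve}(\vu)=(t/b)\,Q_{\vv'}(\vu).
\]
Finally, $1+t/b\le\max\{7,4\kappa_i\Lambda/b\}=\max\{7,\kappa_i/a\}\le\kappa_{i-1}$.
\end{proof}

\begin{lemma}[Merged instances have large value]\label{lem:value}
If at least $\eta N/2$ indices are open, then a uniformly random group $G$, with random signs, has $\opt_G\ge8\gamma$ with probability at least $1/16$.
\end{lemma}
\begin{proof}
For open $j$, let $\vx_j^*$ attain $\opt_j$ and put $\vD_j=\vx_j-\vx_j^*$. Then $F_j(\vx_j^*)\le2-\opt_j/(2s_j)<-2$. By convexity and Lemma~\ref{lem:inv},
\[
\ip{\vg_j}{\vD_j}\ge F_j(\vx_j)-F_j(\vx_j^*)\ge1.
\]
For all other $j$, put $\vD_j=\mathbf0$. In both cases $\|\vD_j\|_{(j)}\le2$, so \eqref{eq:e} gives
\begin{equation}\label{eq:Delta}
Q_{\vv}(\vD_j)\le4,\qquad Q_{\ve_j}(\vD_j)\le8,\qquad Q_{\bar\ve}(\vD_j)\le8.
\end{equation}

Consider the test vector $\vz=\frac1{b\rho}\sum_{j\in G}\zeta_j\vD_j\in V$. Let $X_G$ be the number of open indices in $G$. Averaging over the signs,
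\begin{equation}\label{eq:signal}
\E_\zeta\ip{\vh'_G}{\vz}=\frac1b\sum_{j\in G}\ip{\vg_j}{\vD_j}\ge\frac{X_G}b.
\end{equation}

Next we bound the norm of $\vz$. By \eqref{eq:type} and $b\rho^2\ge1$, we have $\E_\zeta\|\vz\|_r^2\le4(r-1)$. The merged weights do not depend on the signs, so
\[
\E_\zeta Q_{\vv'+\vw'_G}(\vz)
=\frac1{b^2}\sum_{j\in G}\Bigl(b\,Q_{\vv+\bar\ve}(\vD_j)+Q_{\ve_j}(\vD_j)+\sum_{l\in G\setminus\{j\}}Q_{\ve_l}(\vD_j)\Bigr).
\]
Given $j\in G$, any other index lies in $G$ with probability $\frac{b-1}{N-1}\le\frac bN$. So the innermost sum has conditional expectation at most $bQ_{\bar\ve}(\vD_j)$. By \eqref{eq:Delta}, the expectation of the whole expression over $G$ is at most $(12b+8+8b)/b\le21$. Thus $Y_G=\E_\zeta\|\vz\|_{(G)}^2$ satisfies
\[
\E_GY_G\le4(r-1)+21\le13r.
\]

By Markov's inequality, $Y_G\le52r$ with probability at least $3/4$. The variable $X_G$ is hypergeometric. Its mean is at least $\eta b/2\ge16$ and its variance is at most its mean. By Chebyshev's inequality, $X_G\ge\eta b/4$ with probability at least $3/4$. So both bounds hold with probability at least $1/2$.

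Fix a group for which they hold. Since $\ip{\vh'_G}{\vz}\le\opt_G\|\vz\|_{(G)}$, inequality \eqref{eq:signal} and Cauchy--Schwarz give
\[
\E_\zeta\,\opt_G^2\ge\frac{(\eta/4)^2}{52r}\ge8\cdot(8\gamma)^2.
\]
For fixed $G$, the value $\opt_G$ is a fixed seminorm of $\vh'_G$. By Fact~\ref{fact:kahane}, it is at least $8\gamma$ with probability at least $1/8$ over the signs.
\end{proof}

Define the potential $\Psi_j=2\log_2s_j-F_j(\vx_j)$.

\begin{lemma}[Progress]\label{lem:progress}
No $\Psi_j$ decreases in a round. If $\ip{\vh'_G}{\vu'_G}\ge\gamma$, then $\sum_{j\in G}\Psi_j$ increases by at least $\gamma^2/(12r^2)$.
\end{lemma}
\begin{proof}
Let $F_j$ and $\vx_j$ refer to the start of the round. If $s_j$ doubles, then $\Psi_j$ increases by $2+F_j(\vx_j)>1$. Otherwise it increases by $\max\{0,F_j(\vx_j)-F_j(\vx_j^+)\}$. This proves the first claim. It also proves the second when some $s_j$ with $j\in G$ doubles.

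In the remaining case, it suffices to bound the total change of the $F_j$. By \eqref{eq:refine}, for every $\vu$,
\[
F_j(\vx_j+\vu)\le F_j(\vx_j)+\ip{\vg_j}{\vu}+2r^2Q_{\vv+\ve_j}(\vu)+r^r\|\vu\|_r^r.
\]
Take $\vu=-\tau\rho\zeta_j\vu'_G$ and sum over $j\in G$. Since $\rho^2\sum_{j\in G}(\vv+\ve_j)\le\vv'+\vw'_G$ and $b\rho^r=1$,
\begin{align*}
\sum_{j\in G}\bigl(F_j(\vx_j^+)-F_j(\vx_j)\bigr)
&\le-\tau\ip{\vh'_G}{\vu'_G}+2r^2\tau^2Q_{\vv'+\vw'_G}(\vu'_G)+(r\tau)^r\|\vu'_G\|_r^r\\
&\le-\tau\gamma+3r^2\tau^2=-\frac{\gamma^2}{12r^2}.
\end{align*}
The second inequality uses $\|\vu'_G\|_{(G)}\le1$ and $r\tau\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:most}]
On $V$ we have $Q_{\vv}(\cdot)\le\|\cdot\|_{(j)}^2\le\kappa_iQ_{\vv}(\cdot)$. So line~\ref{ln:init} gives $s_j\ge\opt_j/\sqrt{\kappa_i}$. Since $\kappa_0=64$, no index is open when $i=0$.

Let $i\ge1$, and assume the claim for $i-1$. Call a round \emph{active} if at least $\eta N/2$ indices are open at its start, and condition on the state at that time. By Lemma~\ref{lem:cond} and induction, the recursive call leaves open an expected fraction of at most $\eta+0.01\le0.03$ of the groups. By Lemma~\ref{lem:value}, the expected fraction of groups with $\ip{\vh'_G}{\vu'_G}\ge\gamma$ is therefore at least $1/16-0.03\ge1/32$. There are $N/b$ groups. By Lemma~\ref{lem:progress}, an active round increases $\sum_j\Psi_j$ in expectation by at least
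\[
\frac N{32b}\cdot\frac{\gamma^2}{12r^2}=\frac{N\gamma^2}{384\,br^2}.
\]

For nontrivial $j$, the value $s_j$ stays in $[\opt_j/\sqrt{\kappa_i},\opt_j]$. So the total increase of $\sum_j\Psi_j$ is at most $N\log_2(2\kappa_i)$. Let $P$ be the probability that at least $\eta N/2$ indices are open at the end. The set of open indices only shrinks, so each of the $bK$ rounds is active with probability at least $P$. Hence
\[
P\cdot bK\cdot\frac{N\gamma^2}{384\,br^2}\le N\log_2(2\kappa_i),
\]
and $P\le\eta/2$ by the choice of $K$. The expected fraction of open indices is at most $\eta/2+P\le\eta$.
\end{proof}

\paragraph{Cost.}
At depth $h$, a run of $\Solve_\ell$ makes $(bK)^h$ invocations on batches of size $N/b^h$. The factor $b^h$ cancels, and this is the source of the amortization. Line~\ref{ln:init} of one such invocation takes $b^{\ell-h}$ calls of width $N/b^\ell$. Each of its rounds takes $O(mN/b^h)$ further operations. In total, $\Solve_\ell$ uses
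\begin{equation}\label{eq:cost}
O(\ell K^\ell b^\ell)\text{ calls of width }N/b^\ell
\qquad\text{and}\qquad
O(\ell K^\ell b\,mN)\text{ other operations}.
\end{equation}

\subsection{From most instances to all instances}

For $\vh\in\R^m$, duality gives
\[
\|\vh\|_*:=\max\{\ip{\vh}{\vu}:\vu\in V,\ \|\vu\|_r\le1\}=\min_{\vz\in\vh+V^\perp}\|\vz\|_{r'}.
\]
An \emph{answer} to the query $\vh$ is a vector $\vu\in V$ with $\|\vu\|_r\le1$. It is \emph{$\alpha$-good} if $\ip{\vh}{\vu}\ge\|\vh\|_*/\alpha$. The next lemma, proved in Appendix~\ref{app}, turns good answers into accurate primal and dual solutions.

\begin{lemma}[Boosting]\label{lem:boost}
Let $0<\xi\le1/10$. There are deterministic procedures that make $O(r\xi^{-2}\log m)$ adaptive queries, use $O(m)$ operations per query and one application of $\Pi_{\mathbf1}$, and achieve the following if all answers are $8$-good.
\begin{enumerate}
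\item[(a)] Given $\vh$, find an answer $\vu$ and a vector $\vz\in\vh+V^\perp$ with $\ip{\vh}{\vu}\ge(1-2\xi)\|\vh\|_*$ and $\|\vz\|_{r'}\le(1+4\xi)\|\vh\|_*$.
\item[(b)] Given $\vc$, find $\vy\in\vc+V$ with $(1-2\xi)\|\vy\|_r\le\min_{\vy'\in\vc+V}\|\vy'\|_r$.
\end{enumerate}
Procedure (a) makes a fixed number of queries. Even if the answers it receives are not good, its output $\vu$ is an answer and $\vz\in\vh+V^\perp$.
\end{lemma}

\begin{lemma}[Answering every query]\label{lem:all}
Let $2\le r\le\log_2m$, and let $\vv$ and $D\le2m$ satisfy \eqref{eq:init}. A randomized algorithm always returns $2$-good answers to any $k$ given queries. In expectation it makes $\Ot(D)$ calls of width $\lceil k/D\rceil$ and $\Ot(D^\delta m(k+D))$ other operations.
\end{lemma}
\begin{proof}
Let $S=O(\log^2m)$ be the number of queries in Lemma~\ref{lem:boost}(a) with $\xi=1/10$. Choose
\[
\eta=\frac1{50S},\qquad \ell=\lceil1/\delta\rceil,\qquad a=\lceil D^{1/\ell}\rceil,\qquad N=b^\ell\lceil k/b^\ell\rceil.
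\]
Take $\Lambda$ to be a sufficiently large constant times $\log^2(mk)$, so that \eqref{eq:Lambda} holds. Then $K=\Ot(1)$, $b=\Ot(D^\delta)$ and $D\le b^\ell=\Ot(D)$. By \eqref{eq:cost}, one run of $\Solve_\ell$ is within the claimed bounds. So is applying $\Pi_{\mathbf1}$ to $N$ vectors.

Any $N$ queries form a batch with common weights $\vv$ and all $\vw_j=\mathbf0$. By \eqref{eq:init}, this batch is $\kappa_\ell$-conditioned, and $\|\cdot\|_{(j)}=\|\cdot\|_r$ on $V$. By Proposition~\ref{prop:most}, the expected number of answers from $\Solve_\ell$ that are not $8$-good is at most $\eta N$.

A \emph{pass} runs $N$ copies of procedure (a) in lockstep, and answers each round of their queries by one run of $\Solve_\ell$. A copy with input $\vh$ and output $(\vu,\vz)$ is \emph{certified} if $\|\vz\|_{r'}\le2\ip{\vh}{\vu}$. In that case $\vu$ is $2$-good, because $\|\vh\|_*\le\|\vz\|_{r'}$. A copy that receives only $8$-good answers is certified, because $1.4\le2\cdot0.8$. So a pass leaves at most $S\eta N=N/50$ copies uncertified in expectation.

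Suppose $k'\ge1$ of the given queries still lack a certified answer. Run a pass in which each of them is the input of at least $\lfloor N/k'\rfloor\ge N/(2k')$ copies. A query remains only if all its copies are uncertified. So at most $(N/50)(2k'/N)=k'/25$ queries remain in expectation. Therefore $O(\log(2k))$ passes suffice in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
By padding with zero rows, assume $m\ge4$. Put
\[
\xi=\varepsilon/10,\qquad r=\min\{\max(p,p'),\ \xi^{-1}\ln m\},\qquad r_0=\min\{r,\log_2m\}.
\]
If $p\ge2$, run Lemma~\ref{lem:boost}(b) on each $\vc_j$; here $V=W$. If $p<2$, run Lemma~\ref{lem:boost}(a) on each $\vc_j$ and return $\vz$; here $V^\perp=W$. In either case the output lies in $\vc_j+W$.

The norm being minimized is $\ell_r$ in the first case and $\ell_{r'}$ in the second. It either equals $\ell_p$ or differs from it by a factor at most $m^{1/r}=e^\xi$. So the approximation factor in $\ell_p$ is at most $e^\xi\max\{1+4\xi,(1-2\xi)^{-1}\}\le1+\varepsilon$.

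Run the $k$ procedures in lockstep. Answer each round of queries by Lemma~\ref{lem:all}, with exponent $r_0$ and the weights of Fact~\ref{fact:init}. Since $\|\vu\|_r\le\|\vu\|_{r_0}\le2\|\vu\|_r$, a $2$-good answer for $r_0$ is a $4$-good answer for $r$. There are $O(r\xi^{-2}\log m)=O(\varepsilon^{-3}\log^2m)$ rounds, which gives the stated cost.
\end{proof}

\section{Approximating sensitivities}\label{sec:sens}

\subsection{Estimating all $\ell_p$ sensitivities}

We allow arbitrary query vectors. Taking them to be the rows of $\mA$ gives Theorem~\ref{thm:sens-inf}.

\begin{algorithm}[h]
\caption{Approximating $\ell_p$ sensitivities}\label{alg:sens}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $\mA\in\R^{n\times d}$, vectors $\va_1,\dots,\va_k\in\R^d$, and $\varepsilon\in(0,1)$
\Statex \textbf{Output:} estimates $\widetilde\sigma_j=(1\pm\varepsilon)\,\sigma_p^{\mA}(\va_j)$
\State Compute $\mB\in\R^{m\times d}$ by Fact~\ref{fact:embed}, with accuracy $\varepsilon'=\varepsilon/(10p)$
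\State Set $\vc_j\gets\mB(\mB^\top\mB)^{-1}\va_j$ for all $j$
\State Compute $(\vy_j)_j$ by Theorem~\ref{thm:reg}, with $W=\col(\mB)^\perp$, exponent $p'$ and accuracy $\varepsilon'$
\State \Return $\widetilde\sigma_j=\|\vy_j\|_{p'}^p$ for all $j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sens}
Fix $p\in[1,\infty)$ and $\delta\in(0,1]$, and let $\mA$ have full column rank. With probability at least $0.99$, Algorithm~\ref{alg:sens} returns $\widetilde\sigma_j=(1\pm\varepsilon)\sigma_p^{\mA}(\va_j)$ for all $j\in[k]$, in time
\[
\Ot\Bigl(\nnz(\mA)+d^{\max(0,\,p/2-1)}\cdot\min\{\,kd^{1+\delta}+d^{C},\ \ kd^{\omega-1}+d^{\omega+1}\,\}\Bigr).
\]
\end{theorem}
\begin{proof}
Condition on the success of the embedding, so that $\mB$ has full column rank. Since $\mB^\top\vc_j=\va_j$, duality gives
\begin{equation}\label{eq:dual}
\sigma_p^{\mB}(\va_j)^{1/p}=\min\{\|\vy\|_{p'}:\mB^\top\vy=\va_j\}=\min_{\vy\in\vc_j+W}\|\vy\|_{p'}.
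\end{equation}
Hence $\widetilde\sigma_j$ is between $(1+\varepsilon')^{-p}$ and $\bigl(\frac{1+\varepsilon'}{1-\varepsilon'}\bigr)^p$ times $\sigma_p^{\mA}(\va_j)$. Both factors lie in $[1-\varepsilon,1+\varepsilon]$.

\paragraph{Runtime.}
If $p\le2$, use Theorem~\ref{thm:reg} with $D=m=\Ot(d)$. If $p>2$, then $p'<2$ and $V=\col(\mB)$, so we may use $D=2d$. In both cases there are $\Ot(d)$ calls of width $\lceil k/d\rceil$ and $\Ot(md^\delta(k+d))$ other operations. By Fact~\ref{fact:call}, the total is $\Ot(md^\delta(k+d^{c+1}))$. Taking $\delta=\omega-2$ instead, the total is $\Ot(md^{\omega-2}(k+d^2))$.

Both bounds cover the preprocessing and the computation of the $\vc_j$. Now substitute $m=\Ot(d^{\max(1,p/2)})$. Stopping at $1000$ times the bound on the expected time adds at most $0.001$ to the failure probability.
\end{proof}

\begin{remark}\label{rem:opt}
Let $\mA$ consist of $n/d$ stacked identity matrices, where $n\gg d$. Every row has sensitivity $d/n$. Making any one entry very large raises the sensitivity of its row to almost $1$. So, given $\mA$ as an array, even a constant-factor approximation of the maximum sensitivity requires reading $\Omega(nd)$ entries.
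\end{remark}

\subsection{Estimating the maximum $\ell_1$ sensitivity of a sparse matrix}

We now combine Theorem~\ref{thm:sens} with the signed sums of rows used in \cite{PWZ23}.

\begin{theorem}\label{thm:max}
Let $\sigma_{\max}$ be the largest $\ell_1$ sensitivity of $\mA$, and let $g\in[n]$. In time $\Ot(\nnz(\mA)+nd^{1+\delta}/g+d^C)$, one can compute $\widehat s$ such that, with probability at least $0.98$,
\[
\sigma_{\max}\le\widehat s\le O(\sqrt{g\log n})\,\sigma_{\max}.
\]
\end{theorem}
\begin{proof}
Split the rows into $\lceil n/g\rceil$ blocks of size at most $g$. For each block, form ten independent signed sums of its rows. Estimate the sensitivities of these sums by Theorem~\ref{thm:sens} with $\varepsilon=1/2$, and return twice the largest estimate.

The function $\sigma_1^{\mA}$ is a norm. So, by symmetry and the triangle inequality, a signed sum containing a row of sensitivity $\sigma_{\max}$ has sensitivity at least $\sigma_{\max}$ with probability at least $1/2$. All ten such sums fall short with probability at most $2^{-10}$.

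For the upper bound, apply \eqref{eq:dual} to $\mA$ and write $\va_i=\mA^\top\vy_i$ with $\|\vy_i\|_\infty\le\sigma_{\max}$. The sensitivity of $\sum_i\zeta_i\va_i$ is at most $\|\sum_i\zeta_i\vy_i\|_\infty$. Apply Hoeffding's inequality, with a union bound over $n$ coordinates and at most $10n$ sums. With probability $0.999$, all these norms are $O(\sqrt{g\log n})\,\sigma_{\max}$.
\end{proof}

Taking $g=\min\{n,\lceil nd^{1+\delta}/\nnz(\mA)\rceil\}$ gives the bound stated in Section~\ref{sec:contrib}.

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:init}]
For $D=m$, take $\vv=m^{2/r-1}\mathbf1$ and compare the $\ell_2$ and $\ell_r$ norms.

Now let $V=\col(\mB)$, and let $\boldsymbol\lambda$ be the $\ell_r$ Lewis weights of $\mB$. By definition, $\lambda_i$ is the $i$th leverage score of $\mathrm{diag}(\boldsymbol\lambda)^{1/2-1/r}\mB$, so $\sum_i\lambda_i=d$. For $\vu\in V$, put $Q=\sum_i\lambda_i^{1-2/r}u_i^2$. The leverage score bound gives $|u_i|\le\lambda_i^{1/r}Q^{1/2}$, and hence
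\[
\|\vu\|_r^r\le\sum_iu_i^2\lambda_i^{1-2/r}Q^{(r-2)/2}=Q^{r/2}.
\]
Using $\mathrm{poly}(r\log m)$ leverage score computations, each taking time $O(md^{\omega-1})$, one can find positive weights $\widetilde{\boldsymbol\lambda}\ge\boldsymbol\lambda$ with sum at most $2d$ \cite{CP15,FLPS22,Pad26}. Take $\vv=(\widetilde{\boldsymbol\lambda}/2d)^{1-2/r}$. The right inequality of \eqref{eq:init} follows from the display. The left one is H\"older's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boost}]
Both procedures take descent steps on a function $f(\vy)=\frac12\|\vy\|_r^2-\ip{\vh}{\vy}$. A step queries $\vg=J(\vy)-\vh$, receives an answer $\vu$, sets $s=\ip{\vg}{\vu}$, and replaces $\vy$ by $\vy-s\vu/(r-1)$. By \eqref{eq:smooth}, this decreases $f$ by at least $s^2/(2(r-1))$. If the answer is $8$-good, then $\|\vg\|_*\le8s$.

\paragraph{Part (a).}
Start from $\vy=\mathbf0$ and take $\lceil64r/\xi^2\rceil$ steps. Keep the iterate $\vy\in V$ whose query gave the smallest $s$. The minimum of $f$ on $V$ is $-\frac12\|\vh\|_*^2$, so this smallest value is at most $\xi\|\vh\|_*/8$. Thus
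\begin{equation}\label{eq:resid}
\|\vh-J(\vy)\|_*\le\xi\|\vh\|_*.
\end{equation}
Since $\vy\in V$, we have $\|J(\vy)\|_*=\|J(\vy)\|_{r'}=\|\vy\|_r$. By \eqref{eq:resid}, this number is $(1\pm\xi)\|\vh\|_*$. Return the answer $\vu=\vy/\|\vy\|_r$, or $\vu=\mathbf0$ if $\vy=\mathbf0$. It satisfies
\[
\ip{\vh}{\vu}\ge\|\vy\|_r-\xi\|\vh\|_*\ge(1-2\xi)\|\vh\|_*.
\]

To obtain $\vz$, repeat this on the residual. Put $\vh^{(0)}=\vh$ and $\vh^{(t+1)}=\vh^{(t)}-J(\vy^{(t)})$, where $\vy^{(t)}$ is the iterate kept on input $\vh^{(t)}$. Then $\|\vh^{(t)}\|_*\le\xi^t\|\vh\|_*$. With $T=1+\lceil\log_2m\rceil$, return
\[
\vz=\sum_{t<T}J(\vy^{(t)})+\Pi_{\mathbf1}\vh^{(T)}.
\]
Whatever the answers were, $\vh-\vz=\vh^{(T)}-\Pi_{\mathbf1}\vh^{(T)}\in V^\perp$. Since $\|\cdot\|_r\le\|\cdot\|_2$, we have
\[
\|\Pi_{\mathbf1}\vh^{(T)}\|_{r'}\le\sqrt m\,\|\Pi_{\mathbf1}\vh^{(T)}\|_2\le\sqrt m\,\|\vh^{(T)}\|_*\le\xi\|\vh\|_*.
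\]
Therefore $\|\vz\|_{r'}\le\bigl(\frac{1+\xi}{1-\xi}+\xi\bigr)\|\vh\|_*\le(1+4\xi)\|\vh\|_*$.

\paragraph{Part (b).}
Take $\vh=\mathbf0$, and let $\vy^*$ minimize the $\ell_r$ norm on $\vc+V$. Start from $\vy=\vc-\Pi_{\mathbf1}\vc$. This point minimizes the $\ell_2$ norm on $\vc+V$, so $\|\vy\|_r\le\sqrt m\,\|\vy^*\|_r$. Return the first iterate whose query gives $s\le\xi\|\vy\|_r/8$. Each earlier step multiplies $\|\vy\|_r^2$ by at most $1-\xi^2/(64r)$, so there are $O(r\xi^{-2}\log m)$ steps.

The returned point has $\|J(\vy)\|_*\le\xi\|\vy\|_r$. Also $\vy^*-\vy\in V$ and $\|\vy^*-\vy\|_r\le2\|\vy\|_r$. Hence
\[
\|\vy\|_r\|\vy^*\|_r\ge\ip{J(\vy)}{\vy^*}=\|\vy\|_r^2+\ip{J(\vy)}{\vy^*-\vy}\ge(1-2\xi)\|\vy\|_r^2.\qedhere
\]
\end{proof}

\end{document}
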